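# A Sharp Threshold for Linear Speedup in Decentralized Stochastic Optimization with Biased Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear speedup in the number $n$ of agents is a main reason to optimize over a network. For gradient oracles with relative bias $M_f$, it has been established under a uniform bound on data heterogeneity, which fails even for least squares. We remove that bound for smooth, strongly convex local objectives with condition number $\kappa\ge2$, and find a phase transition at $M_c=4\kappa/(\kappa+1)^2$. Suppose that the agents share a minimizer, the bias is purely relative, and each agent makes $T$ oracle calls. The minimax squared error then has order $1/(nT)$ if $M_f<M_c$, order $1/(n^{1/3}T)$ if $M_f=M_c$, and order $1/T$ if $M_c<M_f<1$. The lower bounds hold on quadratics, for all randomized algorithms with unlimited communication. Below and throughout the critical window, we determine the rate up to universal constants. For general heterogeneity and absolute bias, we give a single-loop method that reaches the optimal error floor, up to a universal constant, for every $M_f<1$ and every connected network.

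## I. Introduction

In decentralized stochastic optimization, $n\ge2$ agents linked by a graph cooperate to solve

$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where agent $i$ observes only noisy gradients of $f_i$. With unbiased gradients, $n$ agents asymptotically do as well as one agent with $n$ times as many samples, even when their data differ [2]–[4]. This property is called linear speedup.

Compressed or inexact gradients are biased. Xu et al. [1] allow a squared bias of $M_f\|\nabla f_i(x)\|^2+\sigma_f^2$ at agent $i$. For nonconvex objectives and $M_f\le1/256$, their method Biased-DMT has linear speedup down to an error floor $O(M_f\zeta^2+\sigma_f^2)$. Here $\zeta^2$ bounds $\frac1n\sum_i\|\nabla f_i(x)-\nabla F(x)\|^2$ at every $x$. They dispense with this bound when $M_f=0$, but need it whenever $M_f>0$.

Two quadratics with different Hessians already have $\zeta=\infty$. It is therefore natural to ask whether linear speedup and robustness to heterogeneity survive relative bias at all. With merely convex $f_i$, no dimension-free method can converge, even without noise and with a shared minimizer (Section V-B). We answer the question for strongly convex $f_i$. Our contributions are the following.

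- **A sharp threshold.** Linear speedup is possible if and only if $M_f<M_c=4\kappa/(\kappa+1)^2$. Above $M_c$, no algorithm gains more than a factor $O(1/(M_f-M_c))$, whatever the number of agents. The value $M_f=1/256$ is above the threshold once $\kappa\ge1022$.
- **The critical law.** At $M_f=M_c$, the optimal speedup has order $\min\{n,(n\kappa^2)^{1/3}\}$. Matching bounds describe the crossover on both sides.
- **The optimal floor without bounded heterogeneity.** At and above $M_c$, momentum tracking has fixed points arbitrarily far from the solution. A method that couples the agents only weakly attains the optimal floor for every $M_f<1$. This floor involves heterogeneity only at the optimum, and is independent of $\kappa$ and of the graph.

## II. Related Work

### A. Decentralized Optimization and Tracking

Linear speedup is known for decentralized SGD [2], [4], gradient tracking [3], and momentum tracking [5]. With unbiased gradients and convex objectives, it suffices to measure heterogeneity at the optimum [4].

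Our algorithms use familiar components. The first combines the penalty of elastic averaging [6], [7] with dynamic average consensus [8]. The second takes extragradient steps [9] with two step sizes, as in [10], and its parallel variant adds a Halpern-type anchor. What is new is their optimality under bias.

### B. Optimization with Biased Gradients

The oracle model is that of Ajalloeian and Stich [11], whose descent argument we use. It was studied over networks in [12] and [1]. Beznosikov et al. [13] showed that averaging biased compressions can diverge on quadratics. Their remedy, error feedback, needs the uncompressed gradient, which a biased oracle does not supply.

Sufficient conditions of order $1/\kappa$ appear for inexact proximal steps [14] and for robust aggregation [15]. Theorem 2 is a result of this familiar type, with the exact constant. Speedup also saturates under Byzantine faults [16], but there it does so for every positive fraction of faulty agents.

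Recent lower bounds treat a single biased oracle [17], [18], or absolute perturbations of local gradients [19]. We know of none showing that relative bias limits the benefit of collaboration. Our construction borrows random hidden directions and rarely informative oracles from Arjevani et al. [20].

### C. Summary of Theoretical Comparisons

**Table I.** Guarantees for fixed $\kappa$ and $M_f$. The first row measures the squared gradient norm, and the others measure $\mu^2\|x-x^*\|^2$. The quantity $\Phi$ is defined in (2).

| Result | Local objectives | Heterogeneity | Relative bias | Floor | Speedup |
|---|---|---|---|---|---|
| Biased-DMT [1] | nonconvex | uniform bound | $M_f\le1/256$ | $O(M_f\zeta^2+\sigma_f^2)$ | $n$ |
| Theorems 2, 4 | strongly convex | at the optimum | $M_f<M_c$ | $\Theta(\Phi)$ | $\Theta(n)$ |
| Theorems 3, 4 | strongly convex | shared minimizer | $M_f=M_c$, $\sigma_f=0$ | $0$ | $\Theta(n^{1/3})$ |
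| Theorems 1, 4 | strongly convex | at the optimum | $M_c<M_f<1$ | $\Theta(\Phi)$ | $\Theta(1)$ |

## III. Preliminaries

### A. Notations

For $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, we use the normalized inner product $\langle X,Y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$ and its norm. The mean column is $\bar x$, and $X_\perp=X-\bar x\mathbf 1^\top$. We write $\nabla\mathbf F(X)=[\nabla f_i(x_i)]_i$ and $X^*=x^*\mathbf 1^\top$, where $x^*$ solves (1).

The oracle of agent $i$ returns $\tilde g_i(x)$, with mean $g_i(x)$. The corresponding matrices are $\tilde G(X)$ and $G(X)$. The symbols $\lesssim$ and $\asymp$ hide universal constants. In the theorems, $O(\cdot)$ hides every parameter except $T$.

With the parameters of Section III-C, put $\delta=\sqrt{M_f}$, $\nu=1-\delta$, and

$$M_c=\frac{4\mu L}{(L+\mu)^2},\quad m=\frac{2\mu L}{L+\mu},\quad\gamma=1-\frac{M_f}{M_c},\quad\Phi=M_f\zeta_*^2+\frac{\sigma_f^2}{1-M_f}.\tag{2}$$

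The number $M_c$ is the constant of the Kantorovich inequality. We often use

$$m^2=M_c\mu L,\quad\mu\le m\le2\mu,\quad\frac mL\le M_c\le\frac{2m}L,\quad\frac1\kappa\le M_c\le\min\Big\{\frac4\kappa,\frac89\Big\}.\tag{3}$$

### B. Proposed Algorithms

In the first method, each agent tracks the average model and is pulled toward it with strength $\lambda$. The agents are allowed to disagree. This keeps their local gradients small, and hence also their biases.

**Algorithm 1 (Elastic Model Tracking).** Start from $X^0=Z^0=0$ and iterate

$$X^{t+1}=X^t-\eta_t\big(\tilde G(X^t)+\lambda(X^t-Z^t)\big),\qquad Z^{t+1}=Z^tW+X^{t+1}-X^t.\tag{4}$$

An iteration costs each agent one oracle call and one exchange with its neighbors.

The second method is designed for the critical window. One iterate $z$ travels through the network, and a *tour* visits every agent once.

**Algorithm 2 (Relay with Look-Ahead).** Start from $z=0$. In epoch $j=0,1,\dots$, make $p$ tours with batch size $b=2^j$. The visited agent does the following.

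1. Average $b$ oracle calls at $z$ to obtain $q$.
2. Average $b$ oracle calls at $z-sq$ to obtain $q'$.
3. Set $z\leftarrow z-\frac\eta m(q'+msq)$ and pass $z$ on.

Output $z$ after the last epoch that fits in the budget.

### C. Assumptions

**Assumption 1 (Objectives).** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu\ge2$. Moreover, $\|x^*\|\le R$ and $\frac1n\sum_i\|\nabla f_i(x^*)\|^2\le\zeta_*^2$.

**Assumption 2 (Network).** The mixing matrix $W$ is symmetric, doubly stochastic, and supported on a connected graph. It satisfies $\|W-\frac1n\mathbf 1\mathbf 1^\top\|_2\le1-\rho$ with $\rho\in(0,1]$.

**Assumption 3 (Biased Oracle).** Every call uses fresh independent randomness. For some $M_f\in[0,1)$ and all $i$ and $x$,

$$\mathbb E\|\tilde g_i(x)-g_i(x)\|^2\le\sigma^2,\qquad\|g_i(x)-\nabla f_i(x)\|^2\le M_f\|\nabla f_i(x)\|^2+\sigma_f^2.\tag{5}$$

The **minimax risk** is $\mathcal R(T)=\inf\sup\mathbb E\|\hat x-x^*\|^2$. The supremum is over all dimensions and all instances satisfying Assumptions 1 and 3. The infimum is over randomized algorithms that know the parameters and access each $f_i$ only through at most $T$ oracle calls. Communication, computation, and the order of the calls are unrestricted.

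## IV. Convergence Analysis

We first state the inequalities behind the two algorithms and the lower bound. We then combine them to determine the minimax risk.

### A. Auxiliary Lemmas

For $e=x-x^*$ and $h=\nabla f_i(x)-\nabla f_i(x^*)$, the standard inequality [21, Theorem 2.1.12] reads

$$2m\langle h,e\rangle\ge M_c\|h\|^2+m^2\|e\|^2.\tag{6}$$

Define the penalized objective $P(X)=\frac1n\sum_if_i(x_i)+\frac\lambda2\|X_\perp\|^2$. It is $\mu$-strongly convex and $\Lambda$-smooth with $\Lambda=L+\lambda$, and $\nabla P(X)=\nabla\mathbf F(X)+\lambda X_\perp$. Measured against $\nabla P$, the relative bias stays below one.

**Lemma 1 (Bias Transfer).** Let $M_f>0$ and $\lambda=\mu\nu^2/(2M_f)$. For every $X$,

$$\tfrac{\mu^2}2\|X-X^*\|^2+\mu\lambda\|X_\perp\|^2\le\|\nabla P(X)\|^2+4M_f\zeta_*^2,\tag{7}$$

$$\|G(X)-\nabla\mathbf F(X)\|^2\le(1-\tfrac\nu2)\|\nabla P(X)\|^2+2\nu\Phi.\tag{8}$$

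*Proof:* See Appendix A.

Next, a look-ahead helps even when its direction is mostly noise. Put $c_0=1/3200$, and consider two choices of parameters:

- **(A)** $\gamma>0$, $\alpha=\gamma/10$, and $s=0$.
- **(B)** $\alpha>0$, $-\gamma\le\alpha\le c_0$, and $s=1600\alpha/L$.

**Lemma 2 (Look-Ahead Gain).** Let $\zeta_*=\sigma_f=0$, and assume (A) or (B). For all $z$ and $q$, with $e=z-x^*$ and $h'=\nabla f_i(z-sq)$,

$$2m\langle g_i(z-sq)+msq,e\rangle\ge\alpha m^2\|e\|^2+\big(\alpha M_c-\tfrac{ms}{200}\big)\|h'\|^2+2ms\langle h',q\rangle.\tag{9}$$

If $q$ is the average of $b$ calls at $w$, then $h=\nabla f_i(w)$ and $\hat h=\nabla f_i(w-sq)$ satisfy

$$\mathbb E\big[2\langle\hat h,q\rangle-\tfrac1{100}\|\hat h\|^2\big]\ge\tfrac1{20}\|h\|^2-3Ls\sigma^2/b.\tag{10}$$

*Proof:* See Appendix B.

For the lower bound, write $x=(x',x'')\in\mathbb R^k\times\mathbb R^k$. Put $\beta=\sqrt{\mu L-m^2}$ and $c=L+\mu-m$. For $r>0$ and unit vectors $u,v$, define

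$$f_{u,v}(x)=\tfrac m2\|x'-ru\|^2+\tfrac c2\|x''\|^2+\beta\langle u,x'-ru\rangle\langle v,x''\rangle.\tag{11}$$

**Lemma 3 (Hidden Direction).** The function $f_{u,v}$ is $L$-smooth and $\mu$-strongly convex, with minimizer $(ru,0)$. Let $\chi\in[0,1]$, $\tau\in(0,1]$, and $g(x)=(mx'-\chi mru,\;cx''-\beta rv)$. On the cone

$$\Omega_{u,v}=\big\{x:\ |\langle u,x'\rangle|\le\tfrac{\tau M_c}4\|x'\|,\ \ |\langle v,x''\rangle|\le\tfrac\tau{\sqrt2}\|x''\|\big\},$$

we have

$$\|g(x)-\nabla f_{u,v}(x)\|^2\le M_c\big((1-\chi)^2+10\tau^2\big)\|\nabla f_{u,v}(x)\|^2.\tag{12}$$

*Proof:* See Appendix C.

**Lemma 4 (Two Recursions).** Let all quantities below be nonnegative, and let $T\ge1$.

(a) If $t_0\ge2$ and $a_{t+1}\le(1-\frac2{t+t_0})a_t+\frac{2A_1}{t+t_0}+\frac{A_2}{(t+t_0)^2}+\frac{A_3}{(t+t_0)^3}$, then

$$a_T\le A_1+\frac{A_2}T+\frac{t_0^2a_0+A_3\log(T+1)}{T^2}.$$

(b) Suppose that epoch $j\ge0$ costs $K2^j$ calls per agent and gives $V_{j+1}\le V_j/4+\Gamma2^{-j}$. Then a budget of $T$ calls reaches a value at most $8K\Gamma/T+4K^2V_0/T^2$.

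*Proof:* See Appendix D.

### B. Main Convergence Results

Assumptions 1–3 hold throughout.

**Theorem 1 (Convergence for Every Relative Bias).** Let $0<M_f<1$. Run Algorithm 1 with $\lambda=\frac{\mu\nu^2}{2M_f}$, $\eta_t=\frac8{\nu\mu(t+t_0)}$, and $t_0=\frac{80\Lambda}{\mu\nu^2\rho^2}$. Then

$$\mathbb E\|X^T-X^*\|^2\le\frac{36\Phi}{\mu^2}+\frac{256\Lambda\sigma^2}{\nu^2\mu^3T}+\frac{4t_0^2(L^2R^2+\zeta_*^2)}{\mu^2T^2}.$$

*Proof:* See Appendix E.

**Theorem 2 (Below the Threshold).** Let $M_f<M_c$. Run decentralized SGD, $X^{t+1}=X^tW-\eta_t\tilde G(X^t)$, from $X^0=0$, with $\eta_t=\frac8{\gamma\mu(t+t_0)}$ and $t_0=\frac{512\kappa^2}{\gamma^2\rho^2}$. Then

$$\mathbb E\|\bar x^T-x^*\|^2\le\frac{132\Phi}{\gamma^2\mu^2}+\frac{64\sigma^2}{\gamma^2\mu^2nT}+O\Big(\frac{\log(T+1)}{T^2}\Big).$$

*Proof:* See Appendix F.

The next two theorems identify the optimal speedup. Define

$$S=\begin{cases}\min\{n,\ n\gamma^2+(n\kappa^2)^{1/3}\},&M_f\le M_c,\\[2pt]\min\{n,\ (n\kappa^2)^{1/3},\ (M_f-M_c)^{-1}\},&M_f>M_c.\end{cases}\tag{13}$$

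**Theorem 3 (Critical Window).** Let $\zeta_*=\sigma_f=0$ and $M_f\le(1+c_0)M_c$.

(i) With suitable parameters, Algorithm 2 achieves

$$\mathbb E\|\hat x-x^*\|^2\lesssim\frac{\sigma^2}{\mu^2ST}+O(T^{-2}).$$

(ii) If the $f_i$ are quadratic, an algorithm in which all agents sample simultaneously achieves

$$\mathbb E\|\hat x-x^*\|^2\lesssim\frac{\kappa\sigma^2}{\mu^2ST}+O\Big(\frac{\log(T+1)}{T^2}\Big).$$

It takes $T+O(\log(T+1))$ rounds, each with at most one call and one exchange per agent.

*Proof:* See Appendix G.

**Theorem 4 (Lower Bound).** For all $M_f\in[0,1)$, $n\ge2$, and $T\ge1$,

$$\mathcal R(T)\gtrsim\min\Big\{R^2,\ \frac1{\mu^2}\Big(\Phi+\frac{\sigma^2}{ST}\Big)\Big\}.$$

This holds even when the $f_i$ are restricted to quadratics.

*Proof:* See Appendix H.

**Remark 1.** The exponent $1/3$ has a simple explanation for fixed $\mu$ and $L$. In the hard instance, agent $i$ sees the common solution $ru$ only after aligning its queries with a private direction $v_i$. In $T$ calls it learns a fraction $\tau^2\approx r^2T/\sigma^2$ of $v_i$, and the other agents cannot help. At the threshold, this exposes a signal of size $\tau^2r$. Pooling $nT$ calls detects that signal only when $n\tau^6\gtrsim1$.

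**Corollary 1 (Optimal Floor and Phase Transition).** For every $M_f<1$, we have $\lim_{T\to\infty}\mathcal R(T)\asymp\min\{R^2,\Phi/\mu^2\}$. If $\zeta_*=\sigma_f=0$ and $\sigma,R>0$, then for every $n$ and all sufficiently large $T$,

$$\mathcal R(T)=\frac{\sigma^2}{\mu^2T}\cdot\begin{cases}\Theta(n^{-1}),&M_f<M_c,\\ \Theta(n^{-1/3}),&M_f=M_c,\\ \Theta(1),&M_c<M_f<1,\end{cases}$$

with constants depending only on $\kappa$ and $M_f$. If also $M_f\le(1+c_0)M_c$, then $\mathcal R(T)\asymp\sigma^2/(\mu^2ST)$ with universal constants.

*Proof:* See Appendix I.

## V. Analytical Examples

### A. A Spurious Fixed Point of Momentum Tracking

Take two agents with objectives (11), where $k=1$, $u=1$, and $v=\pm1$. Their gradients at the origin are $-r(m,\pm\beta)$. Deleting the first coordinate has squared relative error $m^2/(\mu L)=M_c$, and the two resulting answers cancel.

Let $M_f\ge M_c$, and let the oracles give these answers at the origin and be exact elsewhere. Place both models at the origin, set the momenta to these answers, and set the trackers to zero. This state is a fixed point of Biased-DMT for every step size, momentum parameter, and mixing matrix. Its distance $r$ from the solution is arbitrary. There is no conflict with [1], because $\zeta=\infty$. Since $\Phi=0$, Algorithm 1 converges to the exact solution.

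### B. The Role of Local Strong Convexity

For an orthogonal $k\times k$ matrix $Q$, consider $f_\pm(x)=\frac L4\|x''\pm\delta(Qx'-w)\|^2$. These functions are convex and $L$-smooth, and they share a minimizer. The noiseless oracle that deletes the $x'$ block of the gradient satisfies (5) with $\sigma_f=0$. Each answer can be computed from one product $Qx'$.

By [22, Theorem 1.2], for large $k$, any randomized algorithm needs at least $k/2$ such products to ensure $\|Q\hat x'-w\|\le\|w\|/2$ with probability $2/3$ for orthogonal $Q$. Here $F(x)=\frac L4(\|x''\|^2+M_f\|Qx'-w\|^2)$. Thus, for large $k>4T$, every algorithm has an instance on which

$$\|\nabla F(\hat x)\|^2\ge\tfrac14M_fL\,\big(F(0)-\min F\big)$$

with probability at least $1/3$. In the nonconvex class of [1], the uniform bound $\zeta$ therefore cannot be replaced by $\zeta_*$.

## VI. Conclusion

Relative bias has a sharp threshold, $4\kappa/(\kappa+1)^2$, at which the optimal speedup falls from $n$ through $n^{1/3}$ to a constant. Weak coupling still reaches the optimal error floor beyond that threshold.

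Two questions remain. For $M_f>(1+c_0)M_c$, our bounds on the noise term agree in $n$ and $T$, but may differ by a factor of order $\kappa^2/(1-M_f)^2$. For nonquadratic objectives in the critical window, our optimal method samples sequentially. It settles the number of calls per agent, but not the elapsed time.

## Appendix

### A. Proof of Lemma 1

Write $D=\nabla P(X)$ and $E=X-X^*$. The columns of $\nabla\mathbf F(X^*)$ sum to zero, so $\langle\nabla\mathbf F(X^*),E\rangle\ge-\zeta_*\|X_\perp\|$. Strong convexity gives

$$\mu\|E\|^2+\lambda\|X_\perp\|^2-\zeta_*\|X_\perp\|\le\langle D,E\rangle\le\frac{\|D\|^2}{2\mu}+\frac\mu2\|E\|^2.$$

Since $\|X_\perp\|\le\|E\|$, Young's inequality gives

$$\zeta_*\|X_\perp\|\le\frac\mu4\|E\|^2+\frac\lambda2\|X_\perp\|^2+\frac{\zeta_*^2}{\mu+2\lambda}.$$

Combine these and multiply by $2\mu$. Inequality (7) follows because $\frac{2\mu}{\mu+2\lambda}=\frac{2M_f}{\delta^2+\nu^2}\le4M_f$.

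Next, $\nabla\mathbf F(X)=D-\lambda X_\perp$ and $\delta+\nu=1$. Hence

$$M_f\|\nabla\mathbf F(X)\|^2\le M_f\Big(\frac{\|D\|^2}\delta+\frac{\lambda^2\|X_\perp\|^2}\nu\Big)=\delta\|D\|^2+\frac\nu2\mu\lambda\|X_\perp\|^2.$$

By (7), this is at most $(1-\frac\nu2)\|D\|^2+2\nu M_f\zeta_*^2$. Adding $\sigma_f^2$ and using $1-M_f\le2\nu$ proves (8). ∎

### B. Proof of Lemma 2

Under either choice, $\alpha\le1/10$, $Ls\le1/2$, and $M_f\le9/10$. Apply (6) at $z-sq$ and discard $m^2s^2\|q\|^2$:

$$2m\langle h',e\rangle\ge M_c\|h'\|^2+m^2\|e\|^2-2m^2s\langle q,e\rangle+2ms\langle h',q\rangle.$$

By (5) and Young's inequality,

$$2m\langle g_i(z-sq)-h',e\rangle\ge-\frac{M_f}{1-\alpha}\|h'\|^2-(1-\alpha)m^2\|e\|^2.$$

Moreover,

$$M_c-\frac{M_f}{1-\alpha}-\alpha M_c\ge M_c\frac{\gamma-2\alpha}{1-\alpha}.$$

The right side is nonnegative under (A). Under (B), it is at least $-4\alpha M_c\ge-8\alpha m/L=-ms/200$. Adding the first two inequalities therefore proves (9).

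For (10), put $g=g_i(w)$. Assumption 3 gives

$$2\langle h,g\rangle\ge\|g\|^2+\tfrac1{10}\|h\|^2,\qquad\|g\|\le2\|h\|,\qquad\mathbb E\|q\|^2\le\|g\|^2+\sigma^2/b.$$

Since $\|\hat h-h\|\le Ls\|q\|$, it follows that

$$2\mathbb E\langle\hat h,q\rangle\ge2\langle h,g\rangle-2Ls\,\mathbb E\|q\|^2\ge\tfrac1{10}\|h\|^2-2Ls\sigma^2/b,$$

$$\mathbb E\|\hat h\|^2\le2\|h\|^2+2L^2s^2\,\mathbb E\|q\|^2\le4\|h\|^2+Ls\sigma^2/b.$$

These two bounds imply (10). ∎

### C. Proof of Lemma 3

On the plane spanned by $(u,0)$ and $(0,v)$, the Hessian is $A=\begin{pmatrix}m&\beta\\\beta&c\end{pmatrix}$. It has trace $L+\mu$ and determinant $\mu L$, so its eigenvalues are $\mu$ and $L$. The remaining eigenvalues of the Hessian are $m,c\in[\mu,L]$. The gradient vanishes at $(ru,0)$.

Put $a_1=\langle u,x'\rangle$, $a_2=\langle v,x''\rangle$, and $\ell=\|A(a_1-r,a_2)^\top\|$. Then

$$\|\nabla f_{u,v}(x)\|^2=\ell^2+m^2(\|x'\|^2-a_1^2)+c^2(\|x''\|^2-a_2^2).$$

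On the cone, $\|x'\|^2-a_1^2\ge9a_1^2/(\tau M_c)^2$ and $\|x''\|^2-a_2^2\ge a_2^2/\tau^2$. Also $c^2\ge(L+\mu)^2/4=\mu L/M_c$. Therefore

$$\|\nabla f_{u,v}(x)\|^2\ge\ell^2+\frac{\mu L}{\tau^2M_c}(9a_1^2+a_2^2).\tag{14}$$

The first column of $A$ has norm $\sqrt{\mu L}$, so $\sqrt{\mu L}\,r\le\ell+\sqrt{\mu L}|a_1|+L|a_2|$. Multiplying by $\sqrt{M_c}$ and using (3) gives

$$mr\le\sqrt{M_c}\,\ell+2\sqrt{\mu L}(|a_1|+|a_2|).$$

The oracle error is $\nabla f_{u,v}(x)-g(x)=\big((\beta a_2-(1-\chi)mr)u,\ \beta a_1v\big)$. Since $\beta\le\sqrt{\mu L}$, its norm is at most

$$(1-\chi)\sqrt{M_c}\,\ell+3\sqrt{\mu L}(|a_1|+|a_2|).$$

Cauchy–Schwarz against the three terms of (14) yields the factor $M_c((1-\chi)^2+\tau^2+9\tau^2)$. ∎

### D. Proof of Lemma 4

(a) Put $y_t=(t+t_0-1)(t+t_0-2)(a_t-A_1)$. The recursion gives $y_{t+1}\le y_t+A_2+A_3/(t+t_0)$. Sum over $t<T$, and use $y_0\le t_0^2a_0$ and $(T+t_0-1)(T+t_0-2)\ge T^2$.

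(b) Induction gives $V_j\le4^{-j}V_0+4\Gamma2^{-j}$. The largest $j$ with $K(2^j-1)\le T$ satisfies $2^{-j}\le2K/T$. ∎

### E. Proof of Theorem 1

Assumption 2 and convexity of the squared norm give, for all $Y$ and $Y'$,

$$\|(YW+Y')_\perp\|^2\le(1-\rho)\|Y_\perp\|^2+\|Y'\|^2/\rho.\tag{15}$$

Fix $t$, condition on the past, and drop the time index. The step size satisfies $\eta\le\nu\rho^2/(10\Lambda)$.

Recursion (4) preserves $\bar z=\bar x$. With $D=\nabla P(X)$, the mean update direction is therefore

$$U=D+\big(G(X)-\nabla\mathbf F(X)\big)-\lambda Z_\perp.$$

By (8) and Young's inequality with parameter $\nu/4$,

$$\|U-D\|^2\le(1-\tfrac\nu4)\|D\|^2+\tfrac52\nu\Phi+\tfrac{5\lambda^2}\nu\|Z_\perp\|^2.$$

Smoothness and the identity $2\langle D,U\rangle=\|D\|^2+\|U\|^2-\|U-D\|^2$ give

$$\mathbb EP(X^+)\le P(X)-\frac{\eta\nu}8\|D\|^2-\frac\eta2\|U\|^2+\frac54\eta\nu\Phi+\frac{5\eta\lambda^2}{2\nu}\|Z_\perp\|^2+\frac{\Lambda\eta^2}2(\|U\|^2+\sigma^2).$$

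By (15),

$$\mathbb E\|Z_\perp^+\|^2\le(1-\rho)\|Z_\perp\|^2+\frac{\eta^2}\rho(\|U\|^2+\sigma^2).$$

Let $\Psi=P(X)-\min P+\frac{\Lambda\rho}2\|Z_\perp\|^2$, and combine the last two bounds. The coefficient of $\|U\|^2$ is $\Lambda\eta^2-\eta/2\le0$. The coefficient of $\|Z_\perp\|^2$ is at most $\frac{\Lambda\rho}2(1-\frac\rho2)$. Since $\|D\|^2\ge2\mu(P(X)-\min P)$ and $\rho/2\ge\eta\nu\mu/4$,

$$\mathbb E\Psi^+\le\big(1-\tfrac{\eta\nu\mu}4\big)\Psi+\tfrac54\eta\nu\Phi+\Lambda\eta^2\sigma^2.$$

Lemma 4(a) yields

$$\mathbb E\Psi^T\le\frac{5\Phi}\mu+\frac{64\Lambda\sigma^2}{\nu^2\mu^2T}+\frac{t_0^2\Psi^0}{T^2},\qquad\Psi^0\le\frac{\|\nabla\mathbf F(0)\|^2}{2\mu}\le\frac{L^2R^2+\zeta_*^2}\mu.$$

By (7), the minimizer of $P$ is within squared distance $8M_f\zeta_*^2/\mu^2$ of $X^*$. Strong convexity of $P$ then gives $\|X-X^*\|^2\le4\Psi/\mu+16\Phi/\mu^2$, which completes the proof. ∎

### F. Proof of Theorem 2

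Put $E=X-X^*$, $H=\nabla\mathbf F(X)-\nabla\mathbf F(X^*)$, and $U=G(X)-\nabla\mathbf F(X^*)$. The mean column $\bar u$ is the average mean oracle. By (5),

$$\|U-H\|\le\delta\|H\|+\sqrt{2\Phi},\qquad\|U\|\le2L\|E\|+\sqrt{2\Phi}.$$

Combine (6) with $2m\delta\|H\|\|E\|\le M_c\|H\|^2+(1-\gamma)m^2\|E\|^2$ to obtain

$$2\langle U,E\rangle\ge\gamma\mu\|E\|^2-2\sqrt{2\Phi}\|E\|.$$

Since $\langle\bar u,\bar e\rangle=\langle U,E\rangle-\langle U,X_\perp\rangle$ and $\|X_\perp\|\le\|E\|$,

$$2\langle\bar u,\bar e\rangle\ge\gamma\mu\|E\|^2-4\big(\sqrt{2\Phi}+L\|X_\perp\|\big)\|E\|\ge\frac{\gamma\mu}2\|E\|^2-\frac{32\Phi+16L^2\|X_\perp\|^2}{\gamma\mu}.$$

Independence across agents and (15) give

$$\mathbb E\|\bar e^+\|^2\le\|\bar e\|^2-2\eta\langle\bar u,\bar e\rangle+\eta^2(\|U\|^2+\sigma^2/n),$$

$$\mathbb E\|X_\perp^+\|^2\le(1-\rho)\|X_\perp\|^2+\frac{\eta^2}\rho(2\|U\|^2+2\zeta_*^2+\sigma^2).$$

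Let $a_t=\mathbb E[\|\bar e^t\|^2+\theta_t\|X_\perp^t\|^2]$ with $\theta_t=32L^2\eta_t/(\gamma\mu\rho)$. These weights decrease, and $\theta_t\le\rho/2$ because $\eta_t\le\gamma\mu\rho^2/(64L^2)$.

In the resulting bound on $a_{t+1}$, the coefficient of $\|X_\perp\|^2$ is at most $\theta_t(1-\rho/2)$. The terms in $\|U\|^2$ total at most

$$2\eta_t^2(8L^2\|E\|^2+4\Phi)\le\frac{\gamma\mu\eta_t}4\|E\|^2+\frac{\eta_t\Phi}{\gamma\mu}.$$

Using $\|E\|\ge\|\bar e\|$, we obtain

$$a_{t+1}\le\Big(1-\frac{\gamma\mu\eta_t}4\Big)a_t+\frac{33\eta_t\Phi}{\gamma\mu}+\frac{\eta_t^2\sigma^2}n+\frac{\theta_t\eta_t^2}\rho(2\zeta_*^2+\sigma^2).$$

Lemma 4(a) completes the proof. ∎

### G. Proof of Theorem 3

Write $e=z-x^*$ and $V=m^2\mathbb E\|e\|^2$.

**1. The relay.** Under (A) or (B), take $p=\lceil16/(n\alpha^2M_c)\rceil$ and $\eta=2/(np\alpha)$. Then $\eta\le\alpha M_c/8\le1/80$.

Consider one visit, and put $y=q'+msq$. Lemma 2 with $w=z$, so that $\hat h=h'$, gives

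$$2m\,\mathbb E\langle y,e\rangle\ge\alpha V+\alpha M_c\mathbb E\|h'\|^2+\tfrac{ms}{20}\mathbb E\|h\|^2-3mLs^2\sigma^2/b.$$

Since $ms\le1/2$,

$$\mathbb E\|y\|^2\le8\mathbb E\|h'\|^2+4ms\,\mathbb E\|h\|^2+3\sigma^2/b.$$

Expanding $\|me-\eta y\|^2$, the terms in $h$ and $h'$ have nonpositive coefficients. Hence

$$V^+\le(1-\eta\alpha)V+3\eta(mLs^2+\eta)\sigma^2/b.$$

An epoch has $np=2/(\eta\alpha)$ visits. Lemma 4(b) therefore applies with $K=2p$ and $\Gamma=3(mLs^2+\eta)\sigma^2/\alpha$. The final squared error is at most $8K\Gamma/(\mu^2T)+4K^2R^2/T^2$, where

$$K\Gamma=6\sigma^2\Big(\frac{pmLs^2}\alpha+\frac2{n\alpha^2}\Big).$$

Under (A), $K\Gamma\lesssim\sigma^2/(n\gamma^2)$. Under (B), $mLs^2\lesssim\alpha^2M_c$, so

$$K\Gamma\lesssim\sigma^2\Big(\frac\alpha\kappa+\frac1{n\alpha^2}\Big).\tag{16}$$

Choose $\alpha=\max\{-\gamma,\min\{c_0,(\kappa/n)^{1/3}\}\}$. By (3), this gives

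$$K\Gamma\lesssim\sigma^2\big((M_f-M_c)_++(n\kappa^2)^{-1/3}+n^{-1}\big).$$

The better of the available choices satisfies $K\Gamma\lesssim\sigma^2/S$. This proves (i).

**2. The parallel method.** Theorem 2 replaces choice (A). For choice (B), keep the same $\alpha$ and set

$$\omega=\frac{400sL^2}m\asymp\alpha\kappa,\qquad\eta=\frac{\alpha M_c}{12},\qquad N=\Big\lceil\frac1{\eta(\alpha+\omega)}\Big\rceil\asymp\alpha^{-2}.$$

By (3) and $\alpha\le c_0$, we have $\eta\le1/240$ and $\eta\omega\le1/6$.

A *cycle* starts from a common point $z=w$. Each agent averages $Nb$ calls at $w$ to obtain $q_i$. The agents then take $N$ steps. In each step, agent $i$ averages $b$ fresh calls at $z-sq_i$ to obtain $q_i'$, and all agents set

$$z\leftarrow z-\frac\eta my,\qquad y=\bar q'+ms\bar q+\omega m(z-w).$$

Condition on $w$, and put $V_0=m^2\|w-x^*\|^2$. Let $H$ and $H'$ have columns $\nabla f_i(w)$ and $h_i'=\nabla f_i(z-sq_i)$. If $A_i$ is the Hessian of $f_i$, then $h_i'=\hat h_i+A_i(z-w)$. By independence, $\psi=\frac1n\sum_iA_iq_i$ satisfies

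$$\mathbb E\|\psi\|^2\le L^2\Big(4\|H\|^2+\frac{\sigma^2}{nNb}\Big).$$

We use three pointwise relations:

$$2\langle z-w,\psi\rangle\ge-160L^2\|z-w\|^2-\frac{\|\psi\|^2}{160L^2},$$

$$\|h_i'\|^2\le2\|\hat h_i\|^2+2L^2\|z-w\|^2,$$

$$2\langle z-w,e\rangle=\|e\|^2+\|z-w\|^2-\|w-x^*\|^2.$$

Average (9) over the agents, insert these relations, and apply (10) with batch size $Nb$. The result is

$$\begin{aligned}2m\,\mathbb E\langle y,e\rangle\ge{}&(\alpha+\omega)V-\omega V_0+\alpha M_c\mathbb E\|H'\|^2+\tfrac{ms}{40}\|H\|^2\\&+\tfrac{\omega m^2}2\mathbb E\|z-w\|^2-\big(3mLs^2+\tfrac{ms}n\big)\tfrac{\sigma^2}{Nb}.\end{aligned}$$

Also,

$$\mathbb E\|y\|^2\le12\mathbb E\|H'\|^2+6ms\|H\|^2+3\omega^2m^2\mathbb E\|z-w\|^2+\frac{4\sigma^2}{nb}.$$

The bounds on $\eta$ now give

$$V^+\le\big(1-\eta(\alpha+\omega)\big)V+\eta\omega V_0+\frac{\eta\Gamma'}b,\qquad\Gamma'=\sigma^2\Big(\frac{3mLs^2+ms/n}N+\frac{4\eta}n\Big).$$

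Put $\theta=\alpha/(2(\alpha+\omega))\asymp1/\kappa$. Since $(1-\eta(\alpha+\omega))^N\le1/2$, a cycle ends with

$$V\le(1-\theta)V_0+\frac{\Gamma'}{(\alpha+\omega)b}.$$

Let epoch $j$ consist of $\lceil2/\theta\rceil$ cycles with $b=2^j$, starting from $z=0$ in epoch $0$. Lemma 4(b) applies with

$$K=2N\lceil2/\theta\rceil\lesssim\frac\kappa{\alpha^2},\qquad\Gamma=\frac{2\Gamma'}\alpha\lesssim\frac{\sigma^2}\kappa\Big(\alpha^3+\frac1n\Big).$$

Hence $K\Gamma\lesssim\sigma^2(\alpha+1/(n\alpha^2))$, which is at most $\kappa$ times the bound (16).

There are $O(\log(T+1))$ steps in total. Each exact average takes at most $2n$ rounds by summing and broadcasting along a spanning tree. This proves (ii). ∎

### H. Proof of Theorem 4

It suffices to prove the bound for each of the terms $\sigma^2/(ST)$, $\sigma_f^2/(1-M_f)$, and $M_f\zeta_*^2$ separately.

**1. The hard instance.** Suppose that $\chi\in[0,1]$ and $\tau\in(0,1]$ satisfy $\chi\ge\gamma+10\tau^2$. We claim that

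$$\mathcal R(T)\ge\frac{r^2}2,\qquad\text{where }r^2=\min\Big\{R^2,\ \frac{\sigma^2}{32\mu^2T(n\chi^2+\kappa/\tau^2)}\Big\}.\tag{17}$$

Draw $u,v_1,\dots,v_n$ independently and uniformly from $\{\pm k^{-1/2}\}^k$, and set $f_i=f_{u,v_i}$. All agents have the minimizer $(ru,0)$.

Outside $\Omega_{u,v_i}$, oracle $i$ returns the exact gradient. Inside, it returns

$$\tilde g_i(x)=\Big(mx'-\frac\xi{p_1}\chi mru,\ \ cx''-\frac{\beta r}{p_2}\Pi v_i\Big),\qquad p_1=\frac1{8nT},\quad p_2=\frac{\tau^2}{16T}.\tag{18}$$

Here $\xi$ is Bernoulli$(p_1)$, and $\Pi$ is diagonal with independent Bernoulli$(p_2)$ entries. Both are drawn independently at each call.

The mean of (18) is the field $g$ of Lemma 3. Since $(1-\chi)^2+10\tau^2\le1-\gamma$, its relative bias is at most $M_f$. Its variance is at most

$$r^2\Big(\frac{\chi^2m^2}{p_1}+\frac{\beta^2}{p_2}\Big)\le r^2\mu^2T\Big(32n\chi^2+\frac{16\kappa}{\tau^2}\Big)\le\sigma^2.$$

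Thus every realization of $(u,v_1,\dots,v_n)$ is an admissible instance with $\zeta_*=\sigma_f=0$.

**2. The solution stays hidden.** Fix an algorithm. Draw in advance its random seed and the pairs $(\xi,\Pi)$ for all $T$ possible calls of each agent. Let $I_i$ be the set of coordinates selected by at least one mask $\Pi$ of agent $i$. Its size is binomial with mean at most $k\tau^2/16$. Chernoff's bound gives

$$\Pr\big(|I_i|>k\tau^2/8\big)\le e^{-k\tau^2/48}.$$

Define the *ideal run* by answering every query with (18) and $\xi=0$, whether or not the query lies in the cone. Condition on the seed, the masks, and the restriction of each $v_i$ to $I_i$. This fixes all queries and the output of the ideal run. The signs of $u$, and those of each $v_i$ outside $I_i$, remain independent and uniform.

Take $u$, or the part of some $v_i$ outside $I_i$. By Hoeffding's inequality, its inner product with a fixed vector $y$ exceeds $\frac{\tau M_c}4\|y\|$ in absolute value with probability at most $2e^{-k\tau^2M_c^2/32}$. Apply this to both blocks of every query, using the queried agent's $v_i$, and to the block $\hat x'$ of the output.

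Choose $k=\lceil C\kappa^2\tau^{-2}\log(2nT)\rceil$ with a large universal constant $C$. All these failure events, including the Chernoff events, then have total probability at most $1/8$. Outside them, each query to agent $i$ satisfies the first cone condition, and also

$$|\langle v_i,x''\rangle|\le\Big(\sqrt{|I_i|/k}+\frac\tau4\Big)\|x''\|\le\frac\tau{\sqrt2}\|x''\|.$$

So every query of the ideal run lies in the appropriate cone.

With probability at least $7/8$, all the $\xi$ vanish. By induction over the calls, the real and ideal runs therefore coincide on an event of probability at least $3/4$. On that event, $|\langle u,\hat x'\rangle|\le\|\hat x'\|/4$, and so

$$\|\hat x'-ru\|^2\ge\|\hat x'\|^2-\tfrac r2\|\hat x'\|+r^2\ge\tfrac{15}{16}r^2.$$

The risk averaged over instances is at least $r^2/2$. Some fixed instance has at least this risk, which proves (17).

**3. Choice of parameters.** Call $S'$ *valid* if $\mathcal R(T)\gtrsim\min\{R^2,\sigma^2/(\mu^2S'T)\}$. We show that every entry of the minima in (13) is valid.

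For $S'=n$, take $f_i(x)=\frac\mu2(x-ru)^2$ on the line, with a random sign $u$. Use the unbiased oracle $\mu x-\mu ru\xi/p_1$ and $r^2=\min\{R^2,\sigma^2/(8\mu^2nT)\}$. With probability at least $7/8$, no answer depends on $u$. The risk is thus at least $7r^2/8$.

For $S'=n\gamma_+^2+(n\kappa^2)^{1/3}$, take $\tau^2=(\kappa/n)^{1/3}$ and $\chi=\gamma_++10\tau^2$. Then

$$n\chi^2+\kappa/\tau^2\le2n\gamma_+^2+201(n\kappa^2)^{1/3}.$$

If $\chi\le1$, apply (17). Otherwise $S'\gtrsim n$, and the previous case applies.

For $S'=(M_f-M_c)^{-1}$, first suppose that $M_c<M_f\le2M_c$. Apply (17) with $\chi=0$ and $\tau^2=-\gamma/10$, noting that

$$\frac\kappa{\tau^2}=\frac{10\kappa M_c}{M_f-M_c}\le\frac{40}{M_f-M_c}.$$

If $M_f>2M_c$, decrease $L$ until the threshold equals $M_f/2$. The resulting class is a subclass, and its condition number still exceeds $2$. The same argument shows that $1/M_f$ is valid, and hence so is the larger number $S'$. For fixed $\kappa$ and $M_f>M_c$, these instances have dimension only logarithmic in $nT$.

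**4. The floor.** Two instances with identical oracles and minimizers $\pm x^*$ force a risk of at least $\|x^*\|^2$. We give two such pairs, scaled down if necessary so that $\|x^*\|\le R$.

On the line, let $f_i^\pm(x)=\frac\mu2(x\mp r)^2$ and $\tilde g_i(x)=(1-M_f)\mu x$. Then

$$|\tilde g_i-\nabla f_i^\pm|^2-M_f|\nabla f_i^\pm|^2=\mu^2(1-M_f)(r^2-M_fx^2).$$

Both instances are admissible for $r^2=\sigma_f^2/((1-M_f)\mu^2)$.

In the plane, choose $\epsilon_i\in\{-1,0,1\}$ with sum zero and at most one zero entry. Then $\phi=\frac1n\sum_i\epsilon_i^2\ge2/3$. Put $o_i=(0,\epsilon_ia)$ and

$$f_i^\pm(x)=\frac\mu4(x-o_i)^\top\begin{pmatrix}3&\pm\epsilon_i\delta\\\pm\epsilon_i\delta&3\end{pmatrix}(x-o_i),\qquad\tilde g_i(x)=\frac{3\mu}2(x-o_i).$$

The Hessian eigenvalues lie in $[\mu,2\mu]$. The oracle error is at most $\frac{\mu\delta}2\|x-o_i\|\le\delta\|\nabla f_i^\pm(x)\|$. The global minimizers are $(\pm\phi\delta a/3,0)$, where every local gradient has norm at most $8\mu a/3$. Taking $a=3\zeta_*/(8\mu)$ gives a risk of at least $M_f\zeta_*^2/(144\mu^2)$. ∎

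### I. Proof of Corollary 1

The risk is nonincreasing in $T$, and the output $0$ has error at most $R^2$. The limit follows from Theorems 1 and 4, with Theorem 2 in place of Theorem 1 when $M_f=0$.

For fixed $\kappa$ and $M_f$, the quantity $S$ has order $n$, $n^{1/3}$, and $1$ in the three cases. Theorem 4 gives the lower bounds. Theorems 2, 3(i), and 1 give the respective upper bounds once their remainders are negligible. The last claim follows from Theorems 3(i) and 4. ∎
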